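\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\scR}{\mathcal{R}}
\newcommand{\smi}{\textsc{smile}}
\newcommand{\om}{\textsc{oomm}}
\newcommand{\hush}{\textsc{hush}}
\newcommand{\filter}{\textsc{Filter}}

\title{The Price of Discretion in Online Reciprocal Recommendation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In reciprocal recommendation, a matchmaker looks for pairs of users who like each other. For $n$ users per side, $C$ clusters, and about $d$ matches per user, Vitale, Parotsidis and Gentile gave an algorithm that uncovers a constant fraction of the matches in roughly $n(d+C+n/d)$ rounds. It learns the clusters from one-sided likes. We determine how far this guarantee extends when only the matches can be relied upon, either because recommendations must not depend on unreciprocated likes, or because only the matches have cluster structure. In both cases the optimal number of rounds is, up to a factor $n^{o(1)}$,
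\[
n\cdot\min\Bigl\{n,\ d+\frac{C^2}{d}+\sqrt{C}\,\Bigl(\frac nd\Bigr)^{3/4}\Bigr\}.
\]
For $C=d=\sqrt n$ this is $n^{13/8}$ instead of $n^{3/2}$. For $C=n^{2/3}$ and $d=n^{1/3}$ it is $n^2$ instead of $n^{5/3}$. The last term is a percolation threshold caused by the need for both users to log in, and we prove it against all adaptive algorithms. The upper bound places no limit on computation.
\end{abstract}

\section{Introduction}

A recommendation on a dating or recruitment platform succeeds only if both people involved approve of it. Vitale, Parotsidis and Gentile~\cite{vpg} modeled this as a sequential learning problem. Users log in at random, and a \emph{matchmaker} shows each of them one user from the other side, aiming to uncover mutual likes, or \emph{matches}. Without structure, nothing does substantially better than their oblivious sampler \om, which needs order $n^2$ rounds. When users can be clustered by the feedback they receive, their algorithm \smi\ is polynomially faster.

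The two algorithms also differ in what they look at. \om\ ignores the answers it receives, whereas \smi\ builds its clusters from individual likes and dislikes, whether or not they are returned. This suggests two ways in which one might hope to improve the guarantee of \smi.

The first is to make the algorithm \emph{discreet}. If Bob likes Geena and she does not like him, he may want his answer to leave no trace. Cryptographic matchmaking protocols are designed to reveal only the conjunction of two answers~\cite{bg,denboer}. A platform built on such a protocol can run \om, but it cannot run \smi.

The second is to weaken the hypothesis. Both the objective and the omniscient benchmark of~\cite{vpg} depend only on the matches. One might therefore assume cluster structure for the matches alone, and leave the unreciprocated likes arbitrary.

We show that these two questions have the same answer, and we determine it when no user has many more matches than the average. Table~\ref{t:main} gives the result. Both improvements come without polynomial loss exactly when $C\le\min\{d,\ d^{7/2}n^{-3/2}\}$. In all other cases each of them costs a polynomial factor, and sometimes the whole benefit of clustering is lost.

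\begin{table}[h]
\centering
\begin{tabular}{lcc}
\toprule
 & preferences clustered & only matches clustered\\
\midrule
any matchmaker & at most $n(d+C+n/d)$ \cite{vpg} & $T^\star$\\
discreet matchmaker & $T^\star$ & $T^\star$\\
\bottomrule
\end{tabular}
\caption{Rounds needed to uncover a constant fraction of the matches, up to factors $n^{o(1)}$. Here $T^\star=n\min\{n,\ d+C^2/d+\sqrt C(n/d)^{3/4}\}$. For each entry $T^\star$ we prove both the lower and the upper bound.}
\label{t:main}
\end{table}

Section~\ref{s:prelim} sets up the model. Section~\ref{s:lower} presents the lower bounds, and Section~\ref{s:upper} a matchmaker that meets them. The proofs are in the appendix.

\section{Preliminaries}\label{s:prelim}

We use the protocol of~\cite{vpg}. There is a set $B$ of $n$ boys and a set $G$ of $n$ girls. An \emph{instance} is a function $\sigma:(B\times G)\cup(G\times B)\to\{-1,+1\}$, where $\sigma(u,v)=+1$ means that $u$ likes $v$. A \emph{pair} consists of a boy and a girl, and it is a \emph{match} if each likes the other. The matches are the edges of the \emph{matching graph}, and $M$ is their number.

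In each round a uniformly random boy $b$ logs in, and the matchmaker chooses a girl $g'$ and sees $\sigma(b,g')$. Then a uniformly random girl $g$ logs in, and the matchmaker chooses a boy $b'$ and sees $\sigma(g,b')$. A match is \emph{uncovered} once both of its signs have been requested. We write $M_T(A)$ for the number of matches that matchmaker $A$ uncovers in $T$ rounds.

Let $C_0^G$ be the number of distinct vectors $\sigma(\cdot,g)$ of feedback received by girls, and define $C_0^B$ likewise. We fix $\gamma,\delta\in(0,1)$ with $2\gamma+\delta>1$, let $n\to\infty$, and put
\[
C=\lceil n^\gamma\rceil,\qquad d=n^\delta,\qquad p=\sqrt{d/n},\qquad L=\lceil\log_2n\rceil .
\]
We write \emph{w.h.p.} for probability $1-O(1/n)$, and \emph{w.o.p.} (with overwhelming probability) for probability $1-n^{-\omega(1)}$.

\begin{definition}
An instance is \emph{clustered} if $C_0^B,C_0^G\le C$, every user has at most $2d$ matches, and $M\ge nd/4$. It is \emph{match-clustered} if $M\ge nd/4$ and its matching graph is a subgraph of the matching graph of some clustered instance.
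\end{definition}

Thus a match-clustered instance keeps a constant fraction of the matches of a clustered one, and its unreciprocated likes are unrestricted.

Given partitions of $B$ and $G$, a \emph{block} is a product $B_i\times G_j$ of two parts. In a clustered instance, partition the users by the feedback they receive. The matches in a block then form a complete bipartite graph $P\times Q$, where $P$ consists of the boys of $B_i$ who like $G_j$, and $Q$ of the girls of $G_j$ who like $B_i$. In particular $M\le 4C^2d^2$, so there would be no clustered instances if $2\gamma+\delta<1$.

\begin{definition}
A matchmaker is \emph{discreet} if, for every login sequence, the law of its sequence of recommendations is the same on any two instances with the same matching graph.
\end{definition}

As usual for a privacy requirement, this must hold on all instances, clustered or not. A matchmaker is discreet if it is told only whether a pair is a match, and only after both users have answered.

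The result we compare against is Corollary~1 of~\cite{vpg}, specialized to clustering radius zero. Suppose that $T$ rounds w.h.p.\ suffice for a matchmaker that knows $\sigma$ to uncover every match, and that $T=\omega(n(C_0^B+C_0^G)+n^3\log n/M)$. Then \smi\ uncovers $\Theta(M)$ matches w.h.p. On clustered instances it therefore needs at most $n^{1+\kappa_0+o(1)}$ rounds, where
\[
\kappa_0=\max\{\delta,\ \gamma,\ 1-\delta\}.
\]
The exponent in our results is
\[
\kappa=\min\Bigl\{1,\ \max\Bigl\{\delta,\ 2\gamma-\delta,\ \frac\gamma2+\frac{3(1-\delta)}4\Bigr\}\Bigr\}.
\]

\section{Limitations of Learning from Matches}\label{s:lower}

Our lower bounds all start from one distribution. In the \emph{planted instance}, every user $u$ has a uniform label $c(u)\in[C]$ and bits $X_{u,1},\dots,X_{u,C}$, each equal to $1$ with probability $p$. All these variables are independent, and $u$ likes $v$ if and only if $X_{u,c(v)}=1$. Each pair is a match with probability $p^2=d/n$.

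A \emph{strategy} adaptively \emph{queries} pairs. The answer is \emph{positive} if the pair is a match and \emph{negative} otherwise. A \emph{$\tau$-strategy} never includes a user in more than $\tau$ queries.

There are two obstacles to learning. The first is that every block must be searched separately for its first match, even if the labels are known.

\begin{theorem}\label{th:blocks}
On the planted instance, a strategy that makes at most $N$ queries receives in expectation $O\bigl(Np^2(nd/C^2+L^4)\bigr)+o(1)$ positive answers.
\end{theorem}

The second obstacle is to learn anything about the labels at all. Blind sampling gives each user about $\tau p^2$ matches. Below the threshold $\tau^2p^3=C$, no strategy does much better, even for a single user.

\begin{theorem}\label{th:threshold}
Fix $\zeta>0$ and let $s=n^\zeta$. Suppose that $\tau\ge\max\{C,p^{-2}\}$ and $s^3\tau^2p^3\le C$. Then, for every $\tau$-strategy on the planted instance, w.h.p.\ no user belongs to more than $s\tau p^2$ positive queries.
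\end{theorem}

Here is the idea. Each of a boy's $\tau p^2$ matches shows that he likes some cluster, without naming it. About $\tau/C$ of his other queries go to that cluster, and each succeeds with probability $p$. So he produces about $\tau^2p^3/C$ \emph{coincidences}, that is, two of his matches having the same label. In the proof we reveal every coincidence, and show that the groups of users joined by coincidences stay bounded in size.

The difficulty lies in the negative answers. Each user has polynomially many of them, they are chosen adaptively, and they bias the posterior distribution of the labels. We show that their leading effect on the likelihood is unchanged when a few groups are relabeled at random, and so cancels.

We now return to the original protocol. A discreet matchmaker can be simulated by a strategy that spends a login of \emph{both} users on each query. So can an arbitrary matchmaker, once the two signs of each pair are replaced by two shares of a secret (Lemma~\ref{le:reduction}). This gives our main lower bound.

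\begin{theorem}\label{th:lower}
Fix $\eps>0$ and let $T\le n^{1+\kappa-\eps}$.
\begin{itemize}
\item[(i)] For every discreet matchmaker $A$ there is a clustered instance with $\E M_T(A)=o(M)$.
\item[(ii)] For every matchmaker $A$ there is a match-clustered instance with $\E M_T(A)=o(M)$.
\end{itemize}
\end{theorem}

\begin{remark}
Part of this loss occurs for all matchmakers without deleting any match. Turn every unreciprocated like of the planted instance into a dislike. Each recommendation is then a query, so Theorem~\ref{th:blocks} applies with $N=2T$. For $\gamma=2/3$ and $\delta=1/3$, this change alone raises the number of rounds from at most $n^{5/3+o(1)}$ to $n^{2-o(1)}$.
\end{remark}

\section{Learning from Matches at the Optimal Rate}\label{s:upper}

Suppose first that the clusters were known. A few random matches in a block reveal some boys of $P$. Querying these boys against $G_j$ reveals girls of $Q$, who in turn reveal more boys. When users log in many more than $C$ times, the known fractions of $P$ and $Q$ grow at each step.

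The clusters are not known, and we do not try to identify them. We run this growth process for all partitions at once, on shared data. At each step every partition proposes a set of pairs that it would like to sample. A filter merges these exponentially many proposals into one set of small maximum degree. This set contains most of the matches of every proposal that is large and dense enough.

\medskip\noindent{\bf Related work. }
The closest work is~\cite{vpg}. Its Theorem~4 gives a lower bound of order $n(C_0^B+C_0^G)+M$ for general matchmakers, and \om\ gives a discreet upper bound of order $n^2$. We know of no sharper earlier bounds for either of our questions. Tight results for online collaborative filtering with clusters~\cite{bk,pasteris} concern one-sided feedback, where entries of the clustered matrix are seen directly. The cryptographic work~\cite{bg,denboer} explains how to evaluate a pair privately, but not which pairs to evaluate. Lower bounds for adaptive edge queries are known for cliques in random graphs~\cite{feige,rs}. They limit the total number of queries, whereas Theorem~\ref{th:threshold} rests on a limit for each user.

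Our filter uses multiplicative updates in the style of Winnow~\cite{littlestone} and of sleeping experts~\cite{fssw}. The use of sleeping experts to obtain guarantees on many overlapping sets is due to Blum and Lykouris~\cite{bl}, and its batch version to Tosh and Hsu~\cite{th}. We add one expert per user to control degrees. The secret sharing behind Theorem~\ref{th:lower}(ii) is the standard two-party scheme, and our relabeling lemma is in the spirit of switching arguments for random graphs.

\subsection{A Discreet Algorithm}

Our matchmaker, \hush, takes $C$, $d$ and a constant $\eps>0$ as input. It sets
\[
\tau=n^\eps\Bigl(d+\frac{C^2}d+\sqrt C\,(n/d)^{3/4}\Bigr),\qquad \nu=\frac\tau n,\qquad\eta=L^{-4},\qquad h=16\lceil2/\eps\rceil+40 .
\]
Note that $\tau\ge n^\eps\max\{d,C,n/d\}$. If $\tau\ge n$, then \hush\ spends $4n^2$ rounds showing each user the members of the other side in a fixed order. From now on let $\tau<n$.

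\hush\ queries pairs in \emph{batches}, each lasting $\lceil4n\tau\rceil$ rounds. A user who logs in is shown his or her next partner in the batch, or a fixed user if none remains. At the end, \hush\ records which pairs of the batch were answered by both users and are matches. It treats the other pairs as negative and uses no other feedback, so it is discreet. If every user is in at most $2\tau$ pairs, the whole batch is answered w.o.p.

The algorithm runs for $8L^{h+1}$ \emph{epochs}. Within an epoch, $H$ denotes the set of matches not recorded in earlier epochs. This set is fixed during the epoch, and a query tells whether a pair belongs to it.

\medskip\noindent\textbf{Procedure} $\filter(\scR,q)$. The input is a family $\scR$ of sets of pairs and a number $q\in(0,1/2]$. Query a batch of $N=\lceil n\tau\rceil$ independent uniform pairs $e_1,\dots,e_N$. Give each $R\in\scR$ the weight $w_R=1/(2|\scR|)$ and each user $u$ the weight $w_u=1/(4n)$. For $i=1,\dots,N$, let
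\[
U_i=\Bigl\{\{b,g\}:\ \textstyle\sum_{R\ni\{b,g\}}w_R>w_b+w_g\Bigr\},
\]
and update the weights of the sets containing $e_i$ and of the two users in $e_i$:
\begin{itemize}
\item if $e_i\in U_i$, multiply those set weights by $1-q$ and those user weights by $1+q$;
\item if $e_i\in H\setminus U_i$, multiply those set weights by $3/2$ and those user weights by $1/2$.
\end{itemize}
Return the set of pairs that belong to at least half of $U_1,\dots,U_N$.

\medskip
An epoch consists of one \emph{trial} for each way of numbering the two sides $0$ and $1$, and each choice of powers of two with
\[
1\le a_0\le a_1\le 2n/C,\qquad a_0a_1\ge\eta nd/(4C^2).
\]
These are guesses for the sizes of $P$ and $Q$. Indices of sides and of $a_t$ are read modulo $2$. Put
\[
x_0=\min\{1,\nu a_1\},\qquad x_{t+1}=\min\{1,n^{\eps/2}x_t\},\qquad\eta_t=\eta^{2t+3},
\]
and let $k\le\lceil2/\eps\rceil$ be the first index with $x_k=1$.

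A \emph{candidate} consists of a partition of $B$ and a partition of $G$, with all parts of size at most $2n/C$. For each block of each candidate, the trial computes sets $S_0,\dots,S_{k+1}$, where $S_t$ consists of users of the block on side $t$. Any $S_t$ with more than $4^{t+2}x_ta_t$ members is at once replaced by the empty set. We call this bound the \emph{cap}.

\medskip\noindent\textbf{Phase I} (seeding). Query each pair independently with probability $\nu$. A block is \emph{active} if at least $\eta^2\nu a_0a_1/2$ of its sampled pairs are in $H$. For an active block, $S_0$ is the set of endpoints on side $0$ of these pairs. For other blocks $S_0=\emptyset$.

\medskip\noindent\textbf{Phase II} (growth). For $t=0,\dots,k$:
\begin{enumerate}
\item Each candidate proposes the set $R_t$ that contains, from each of its blocks, the pairs with an endpoint in that block's $S_t$.
\item Run \filter\ on these proposals with $q_t=\eta^5\eta_t\,Ca_{t+1}/n$.
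\item Query each returned pair independently with probability $\pi_t=x_{t+1}/(x_ta_t)$.
\item In each block, let $S_{t+1}$ be the set of users joined to $S_t$ by a pair of $H$ sampled in Step~3.
\end{enumerate}

\noindent\textbf{Phase III} (harvest). Each candidate proposes the union $R_*$, over its blocks, of the sets $S_k\times S_{k+1}$. Run \filter\ with $q_*=\eta^4\eta_k^2$ and query every returned pair.

\begin{theorem}\label{th:upper}
For every fixed $\eps>0$, \hush\ is discreet and uses at most $n^{1+\kappa+2\eps}$ rounds for large $n$. On every match-clustered instance, w.h.p.\ it uncovers all but at most $nd/L=o(M)$ matches.
\end{theorem}

Every clustered instance is match-clustered, so Theorems~\ref{th:lower} and~\ref{th:upper} give the three new entries of Table~\ref{t:main}.

\begin{corollary}\label{co:main}
The optimal number of rounds for uncovering $\Theta(M)$ matches is $n^{1+\kappa+o(1)}$ for discreet matchmakers on clustered instances, and for discreet or arbitrary matchmakers on match-clustered instances. We have $\kappa=\kappa_0$ if $\gamma\le\min\{\delta,(7\delta-3)/2\}$, and $\kappa>\kappa_0$ otherwise.
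\end{corollary}

\section{Conclusions and Open Problems}

We have found the exponent of the number of rounds needed to learn from matches alone. At this exponent the attainable fraction of the matches passes from $o(1)$ to $1-o(1)$. The result identifies the parameters for which the guarantee of \smi\ can be achieved discreetly, or under a hypothesis on the matches only. Three questions remain.
\begin{itemize}
\item[i.] \hush\ enumerates all partitions. Can the same exponent be reached in polynomial time?
\item[ii.] Our lower bounds hold at clustering radius zero, and hence at every radius. Our upper bound tolerates deleted matches, but we have not extended it to added ones.
\item[iii.] The instances in Theorem~\ref{th:lower}(ii) lose half of the planted matches. Is the term $\sqrt C(n/d)^{3/4}$ also necessary for arbitrary matchmakers when none is lost?
\end{itemize}

\appendix
\section{Ancillary Lemmas}

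Throughout, $n$ is sufficiently large. Besides Chernoff bounds we use two standard facts.

\begin{fact}[Harris~\cite{harris}]\label{f:harris}
For independent bits, two decreasing events are nonnegatively correlated. An increasing event and a decreasing event are nonpositively correlated.
\end{fact}

\begin{fact}\label{f:mart}
Consider a finite sequence of events adapted to a filtration. Let $I$ be the number that occur, and let $\mu$ be the sum of their conditional probabilities given the past.
\begin{itemize}
\item[(i)] If always $\mu\le a$, then $\Pr(I\ge y)\le(ea/y)^y$ for all $y>0$.
\item[(ii)] For $\lambda>0$, with probability at least $1-2e^{-\lambda}$ we have $I\le2\mu+\lambda$ and $\mu\le2I+2\lambda$.
\end{itemize}
\end{fact}
\noindent Both parts follow from Markov's inequality and the supermartingale bound $\E\exp(zI-(e^z-1)\mu)\le1$, valid for all real $z$.

\subsection{From matchmakers to strategies}

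Given an instance $\sigma$, define its \emph{masking} $\tilde\sigma$ as follows. For each pair draw an independent uniform sign $\xi_{bg}$ and set $\tilde\sigma(b,g)=\xi_{bg}$. Set $\tilde\sigma(g,b)=\xi_{bg}$ if the pair is a match of $\sigma$, and $\tilde\sigma(g,b)=-\xi_{bg}$ otherwise. Each match of $\sigma$ survives independently with probability $1/2$, and no new match appears.

\begin{lemma}\label{le:reduction}
Fix a matchmaker $A$ and a login sequence in which no user appears more than $\tau$ times. Suppose that (i) $A$ is discreet and is run on $\sigma$, or (ii) $A$ is arbitrary and is run on $\tilde\sigma$. Then there is a randomized $\tau$-strategy, not depending on $\sigma$, whose expected number of positive answers on $\sigma$ is at least the expected number of matches uncovered by $A$.
\end{lemma}
\begin{proof}
The strategy simulates $A$ and queries a pair when both of its signs have first been requested. Each query can be charged to a separate login of each of its users, so this is a $\tau$-strategy. Every uncovered match gives a positive answer. It remains to see that the simulation is possible.

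(i) Fix the first $i-1$ recommendations, and let $K$ be the set of matches they uncover under $\sigma$. Let $\sigma'$ agree with $\sigma$ on the requested signs and equal $-1$ elsewhere. For any $v$, the probability that $A$ makes these recommendations and then recommends $v$ is the same under $\sigma$ and $\sigma'$. The set of matches of $\sigma'$ is $K$. By discretion, this probability depends on $\sigma$ only through $K$. Hence so does the conditional law of the next recommendation, and the strategy knows $K$.

(ii) Answer the first requested sign of a pair with a fresh uniform sign. For the second, query the pair, then repeat the first sign if the answer is positive and reverse it otherwise. This reproduces the law of $\tilde\sigma$.
\end{proof}

\subsection{The posterior distribution of the labels}\label{a:posterior}

Assume the hypotheses of Theorem~\ref{th:threshold}, and put $D=s\tau p^2$ and $\ell=s\tau/C$. Then $D,\ell\ge s$, and
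\begin{equation}\label{e:par}
pD\ell\le\frac1s,\qquad \frac{D^2\ell}C=p^2D\ell^2\le\frac1s,\qquad \frac DC\le p,\qquad \tau p^2\le D\le\tau p .
\end{equation}
The first inequality restates $s^3\tau^2p^3\le C$. The others follow from it and from $D/C=p^2\ell$. Fix a deterministic $\tau$-strategy that never repeats a query, and a constant integer $m$. Implied constants may depend on $m$ and on the integer $r$ below.

\medskip\noindent\textbf{States.}
At a given time, let $N(u)$ be the set of users queried with $u$, and let $N^+(u)\subseteq N(u)$ be those for which the answer was positive. Two users are \emph{siblings} if they lie in a common set $N^+(u)$. Join siblings that have equal labels, and call the connected components \emph{groups}. Each group lies on one side.

The \emph{state} consists of the queries and answers so far and the partition into groups. Two siblings have equal labels exactly when they are in the same group. So a state determines all earlier states, and the states generate a filtration. A state is \emph{tame} if $|N^+(u)|\le D$ for all $u$ and every group has at most $m$ members. All states before a tame state are tame. A labeling is \emph{compatible} with a state if it is constant on groups and gives different labels to siblings in different groups.

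\medskip\noindent\textbf{Cells.}
A \emph{cell} $(u,j)$ carries the bit $X_{u,j}$. Under a labeling $c$, the query $\{u,v\}$ involves the cells $(u,c(v))$ and $(v,c(u))$. A positive query \emph{forces} both cells, and a negative query creates a \emph{link} between them. Distinct queries create distinct links. A link is \emph{respected} if its two bits are not both $1$. A cell is \emph{blocked} if it is linked to a forced cell.

Let $F(c)$ be the set of forced cells. Let $Z(c)$ be the probability that all links are respected, given that the bits in $F(c)$ equal $1$. The answers have probability $p^{|F(c)|}Z(c)$ given $c$. For compatible $c$, each user $u$ has one forced cell for each group that meets $N^+(u)$, so $|F(c)|$ depends only on the state. Therefore, \emph{given the state, the law of the labeling is proportional to $Z(c)$ on the compatible labelings}.

For $\lambda\in\{1,2\}$, call $c$ \emph{$\lambda$-balanced} if for all users $u$ and labels $j$,
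\begin{itemize}
\item[(a)] at most $\lambda\ell$ users $v\in N(u)$ have $c(v)=j$;
\item[(b)] at most $\lambda D\ell$ users $v\in N(u)$ have $(v,j)$ forced;
\item[(c)] at most $\lambda D\ell^2$ users $v\in N(u)$ have $(v,j)$ blocked.
\end{itemize}

\begin{lemma}[Relabeling]\label{le:switch}
Fix a constant $r$, a tame state, and distinct groups $\Gamma_1,\dots,\Gamma_r$ with union $S$. Let $J_1,\dots,J_r\subseteq[C]$ be determined by the labels outside $S$, with $|J_i|\le k_i$. Then
\[
\Pr\bigl(c\text{ is $2$-balanced and }c(\Gamma_i)\in J_i\text{ for all }i\ \big|\ \text{state}\bigr)=O\Bigl(\prod_{i}\frac{k_i}C\Bigr).
\]
\end{lemma}
\begin{proof}
Fix a compatible $2$-balanced labeling $c$ with $Z(c)>0$. Obtain $c'$ from $c$ by giving $\Gamma_1,\dots,\Gamma_r$ independent uniform labels. We show that, with probability at least $1/2$, $c'$ is compatible and $Z(c')=\Omega(Z(c))$. It follows that $c$ has probability $O(C^{-r})$ given the state and the labels outside $S$. Summing over the allowed labels then proves the lemma.

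Let $n_S=O(\tau)$ be the number of negative queries that meet $S$. Define $F_0$ and $Z_0$ like $F$ and $Z$, but using only the queries that avoid $S$. They are the same for $c$ and $c'$.

\smallskip\emph{Upper bound on $Z(c)$.}
Condition on the bits in $F(c)$ being $1$. The links of queries avoiding $S$ are all respected with probability at most $Z_0$. Condition on this too, and impose the other $n_S$ links one at a time.

Consider a link with neither end blocked. Its two ends and all their neighbors are unforced. By (a), the ends have at most $4\ell$ other neighbors. By Fact~\ref{f:harris}, each of these has bit $1$ with conditional probability at most $p$. When all of them have bit $0$, the two ends are independent bits of mean $p$. So this link is violated with conditional probability at least $p^2(1-4\ell p)$.

Now fix $u\in S$. By (c), at most $2D\ell^2$ queries $\{u,v\}$ have $(v,c(u))$ blocked. By (b), at most $2D\ell$ cells of $u$ are blocked, and by (a) each is involved in at most $2\ell$ queries. Thus $O(D\ell^2)$ of the $n_S$ links have a blocked end. By~\eqref{e:par},
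\begin{equation}\label{e:Zup}
Z(c)\le Z_0\exp\bigl(-p^2n_S+O(\tau p^3\ell+p^2D\ell^2)\bigr)=O\bigl(Z_0e^{-p^2n_S}\bigr).
\end{equation}

\smallskip\emph{Three properties of $c'$.}
Call two users on the same side a \emph{fresh couple} if they lie in different groups and at least one is in $S$. A fresh couple has equal labels under $c'$ with probability $1/C$. Any other two users on one side have equal labels under $c'$ exactly when they do under $c$. Each of the following properties holds with probability $1-o(1)$.

First, $c'$ is compatible. Indeed, there are $O(D^2)$ fresh couples of siblings, and $D^2/C=o(1)$.

Second, call a link under $c'$ \emph{affected} if its query meets $S$ or it has an end in $F(c')\setminus F_0$. Then at most $1/p$ affected links have a forced end. To see this, note that each such link gives a triple $(v,u,v')$ meeting $S$, with $v\in N(u)$, $v'\in N^+(u)$ and $c'(v)=c'(v')$. There are three cases.
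\begin{itemize}
\item If $v,v'$ is a fresh couple, there are $O(\tau D)$ possible triples, and each occurs with probability $1/C$.
\item If $v$ and $v'$ lie in one group, there are $O(D)$ triples.
\item Otherwise $v,v'\notin S$ and $u\in S$, and there are $O(D\ell)$ triples by (a).
\end{itemize}
The expected total is $O(D\ell)=o(1/p)$, so Markov's inequality applies.

Third, no link has two forced ends. Such a link would come from a negative query $\{u,v\}$ and users $v'\in N^+(u)$, $u'\in N^+(v)$ with $c'(v)=c'(v')$ and $c'(u)=c'(u')$. Since $Z(c)>0$, at least one of these two couples is fresh. If both are, there are $O(\tau D^2)$ choices. Each has probability $C^{-2}$, because the couples are on opposite sides. Suppose instead that only one is fresh, say $v,v'$. Then $(v,c(u))$ is forced under $c$, and we count the possible triples $(v,u,v')$.
\begin{itemize}
\item For a given $v\in S$, there are at most $D$ forced cells of $v$, then $2\ell$ choices of $u$ by (a), then $D$ choices of $v'$.
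\item For a given $v'\in S$, there are at most $D$ choices of $u$, then $2D\ell$ choices of $v$ by (b).
\end{itemize}
Each triple has probability $1/C$. The total over all cases is $O(D^2\ell/C)=o(1)$.

\smallskip\emph{Lower bound on $Z(c')$.}
Suppose the three properties hold, and condition on the bits in $F(c')$ being $1$. The unaffected links come from queries avoiding $S$ and have no end in $F(c')\setminus F_0$. So they are all respected with probability at least $Z_0$. At most $n_S$ affected links have no forced end, and at most $1/p$ have exactly one. By Fact~\ref{f:harris} and $\tau p^4=o(1)$,
\[
Z(c')\ge Z_0(1-p^2)^{n_S}(1-p)^{1/p}=\Omega\bigl(Z_0e^{-p^2n_S}\bigr).
\]
Comparing with~\eqref{e:Zup} completes the proof.
\end{proof}

Lemma~\ref{le:switch} only controls balanced labelings. The next lemma uses it to show that balance is never lost.

\begin{lemma}[Balance]\label{le:balance}
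W.o.p.\ the true labeling is $1$-balanced at every time at which the state is tame.
\end{lemma}
\begin{proof}
All counts in (a)--(c) start at zero. Fix $u$ and $j$, and consider a new query $\{u',v'\}$ with $u'$ on the side of $u$. The counts in (a) and (b) can gain only $v'$. The count in (c) can gain only $v'$ and users $v\in N(u')$ with $c(v)=c(v')$. Hence, at the first time the labeling is not $1$-balanced, it is still $2$-balanced.

We may take a union bound over times, users and labels. It thus suffices to fix a tame state, $u$ and $j$, and to prove the following for every constant $r$: with conditional probability $O(s^{-r})$ at most, $c$ is $2$-balanced but violates (a), (b) or (c) at $(u,j)$ with $\lambda=1$. All probabilities and expectations below are restricted to the event that $c$ is $2$-balanced.

Let $f$ be a function from one side to $[0,1]$, determined by the state, with $\sum_vf(v)\le\tau$. We claim that
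\begin{equation}\label{e:linear}
\Pr\Bigl(\sum_{v:\,c(v)=j}f(v)>\ell\Bigr)=O(s^{-r}).
\end{equation}
Write $f(\Gamma)\le m$ for the sum over a group. Consider the sum of $\prod_if(\Gamma_i)$ over ordered $r$-tuples of distinct groups with label $j$. On the event in~\eqref{e:linear} it is at least $(\ell-rm)^r\ge(\ell/2)^r$. By Lemma~\ref{le:switch}, its expectation is $O((\tau/C)^r)=O((\ell/s)^r)$. Markov's inequality gives~\eqref{e:linear}.

For (a), apply~\eqref{e:linear} to the indicator of $N(u)$. For (b), apply it to $f(u')=|N^+(u')\cap N(u)|/D$.

For (c), let $W(v)$ be the union of the sets $N^+(u')$ over $u'\in N(v)$ with $c(u')=j$. It depends only on labels on the side of $u$, and $2$-balance implies $|W(v)|\le2D\ell$. If $(v,j)$ is blocked, then $v$ has a \emph{witness} $v'\in W(v)$ with $c(v')=c(v)$. Apply~\eqref{e:linear} to
\[
f(u')=\frac{|\{v\in N(u):\ N^+(u')\text{ meets the group of }v\}|}{mD}.
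\]
Except with probability $O(s^{-r})$, at most $mD\ell\le D\ell^2/2$ users $v\in N(u)$ have a witness in their own group.

Suppose that more than $D\ell^2/2$ users in $N(u)$ have a witness in another group. Keep one such user per group, and draw an arc from that group to the group of a witness. A loopless graph with outdegrees at most $1$ is $3$-colorable. So we can keep at least $D\ell^2/(6m)$ of these users, with no chosen witness lying in any of their groups. This gives $\Omega((D\ell^2)^r)$ tuples $(v_1,\dots,v_r)$ from $N(u)$ that lie in distinct groups, with union $S$, and satisfy
\[
c(v_i)\in c\bigl(W(v_i)\setminus S\bigr)\quad\text{for all }i .
\]
By Lemma~\ref{le:switch}, the expected number of such tuples is $O(\tau^r(D\ell/C)^r)=O((D\ell^2/s)^r)$. Markov's inequality again gives probability $O(s^{-r})$.
\end{proof}

\subsection{The filter}

\begin{lemma}\label{le:filter}
Let $H$ have maximum degree at most $2d$, let $1\le|\scR|\le n^{2n}$, and let $\tau$ be as in Section~\ref{s:upper}. W.o.p.\ the output $U$ of $\filter(\scR,q)$ has maximum degree $O(d/q)$ and satisfies
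\[
|(R\cap H)\setminus U|=O\bigl(q|R|+n^2L/\tau\bigr)\qquad\text{for every }R\in\scR .
\]
\end{lemma}
\begin{proof}
W.o.p.\ the batch has maximum degree at most $2\tau$ and is fully answered, so we analyze the procedure with correct answers. The total weight starts at $1$. By the definition of $U_i$, neither update increases it. Hence every final weight is at most $1$. Taking logarithms, for all $R$ and $u$,
\begin{align*}
\ln(3/2)\,\bigl|\{i:e_i\in(R\cap H)\setminus U_i\}\bigr|&\le\ln(2|\scR|)+2q\,\bigl|\{i:e_i\in R\}\bigr|,\\
(q/2)\,\bigl|\{i:u\in e_i\in U_i\}\bigr|&\le\ln(4n)+\bigl|\{i:u\in e_i\in H\}\bigr| .
\end{align*}
The pair $e_i$ is uniform given the past, and the past determines $U_i$. Apply Fact~\ref{f:mart}(ii) to these four counts, with $\lambda=3nL$ in the first line and $\lambda=L^2$ in the second. W.o.p., for all $R$ and $u$,
\begin{align*}
\frac1{n^2}\sum_i|(R\cap H)\setminus U_i|&=O\Bigl(\frac{qN|R|}{n^2}+nL\Bigr),&
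\frac q{n^2}\sum_i\deg_{U_i}(u)&=O\Bigl(\frac{Nd}{n^2}+L^2\Bigr).
\end{align*}
The two sums are at least $\frac N2|(R\cap H)\setminus U|$ and $\frac N2\deg_U(u)$, respectively. The lemma follows from $N\ge n\tau$ and $Nd/n^2\ge n^\eps$.
\end{proof}

\section{Proofs}

\subsection{Proof of Theorem~\ref{th:blocks}}
\begin{proof}
We may assume that the strategy is deterministic and does not repeat queries. Condition on the labels, and consider the $C^2$ blocks that they define. Different blocks depend on disjoint sets of bits, so they remain independent given the answers so far.

If every earlier answer in a block is negative, its bits are conditioned on a decreasing event. By Fact~\ref{f:harris}, the next query in that block is then positive with probability at most $p^2$. So the expected number of blocks with a positive answer is at most $Np^2$.

Unconditionally, the sizes $|P|$ and $|Q|$ in each block are binomial with mean $pn/C$. W.o.p.\ they are all at most $6pn/C+L^2$. Every block then has $O(nd/C^2+L^4)$ matches. The exceptional event contributes $o(1)$ to the expectation.
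\end{proof}

\subsection{Proof of Theorem~\ref{th:threshold}}
\begin{proof}
Fix the randomness of the strategy. We use the notation of Appendix~\ref{a:posterior}, with $r=\lceil1/\zeta\rceil$ and $m=2^r$.

Call a state \emph{trusted} if it is tame and, given the state, the labeling fails to be $1$-balanced with probability at most $n^{-2}$. By Lemma~\ref{le:balance} and Markov's inequality, w.o.p.\ every tame state that occurs is trusted. Stop the run at the first untrusted state, if there is one. We show that w.h.p.\ the last state of the stopped run is tame. Then w.h.p.\ it is trusted, so the run was not cut short, and the theorem follows.

\smallskip\emph{One query.}
Condition on a trusted state. By Lemma~\ref{le:switch} and $n^{-2}\le C^{-2}$, two given distinct groups on one side have equal labels with probability $O(1/C)$. Two such equalities, one on each side, hold together with probability $O(C^{-2})$. Given the labels as well, Fact~\ref{f:harris} shows that the next query is positive with probability at most $p^i$, where $i$ is the number of its unforced cells.

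Say that $u$ \emph{knows} $v$ if $N^+(u)$ meets the group of $v$. If $u$ does not know $v$, then $(u,c(v))$ is forced only if $v$ shares a label with one of at most $D$ other groups. For the next query $\{u,v\}$, put $\phi=1$ if one of its users knows the other, and $\phi=p$ otherwise.

Let $\Gamma$ be a group on the side of $v$ that does not contain $v$. Then
\begin{equation}\label{e:h1}
\Pr\bigl(\text{positive and }c(v)=c(\Gamma)\bigr)=O(\phi/C).
\end{equation}
For $\phi=1$ this is immediate. For $\phi=p$, split according to whether $(v,c(u))$ is forced. This gives $O(D/C^2+p/C)$, and $D/C\le p$. Moreover,
\begin{equation}\label{e:h2}
\Pr(\text{positive})=O(p\phi)\qquad\text{if $u$ does not know $v$.}
\end{equation}
Indeed, the case in which $(u,c(v))$ is forced contributes $O(D\phi/C)$ by~\eqref{e:h1}. The other case contributes at most $p(\phi+O(D/C))$.

In a tame state, a user knows at most $mD$ users and is known by at most $mD$. These relations only grow over time. So, in the stopped run, the values of $\phi$ over the queries containing any given user sum to at most
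\begin{equation}\label{e:phi}
\tau p+2mD=O(\tau p).
\end{equation}

\smallskip\emph{Groups stay small.}
A query merges at most two groups on each side, since the members of $N^+(u)$ with a given label already lie in one group. Fix a user $z$, and let $\Gamma$ be the current group of $z$. A query $\{u,v\}$ with $v$ on the side of $z$ enlarges $\Gamma$ only if it is positive and one of the following holds:
\begin{itemize}
\item $v\in\Gamma$, and $v$ has the label of one of the at most $D$ other groups that meet $N^+(u)$;
\item $v\notin\Gamma$, the set $N^+(u)$ meets $\Gamma$, and $c(v)=c(\Gamma)$.
\end{itemize}
Over the stopped run, at most $m$ users can play the role of $v$ in the first case. At most $mD$ can play the role of $u$ in the second. By~\eqref{e:h1} and~\eqref{e:phi}, the conditional probabilities of enlargement sum to
\[
O(D\tau p/C)=O(pD\ell/s)=O(s^{-2}).
\]
By Fact~\ref{f:mart}(i), the group of $z$ is enlarged $r$ or more times with probability $O(s^{-2r})=O(n^{-2})$. So w.h.p.\ every group is built by a binary tree of merges of depth less than $r$, and has at most $m$ members.

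\smallskip\emph{Degrees stay small.}
Fix $u$, and count the positive queries $\{u,v\}$ made when $u$ did not know $v$. By~\eqref{e:h2} and~\eqref{e:phi}, their conditional probabilities sum to $O(\tau p^2)=O(D/s)$. By Fact~\ref{f:mart}(i), w.o.p.\ there are fewer than $D/m$ of them. Every member of $N^+(u)$ lies in the final group of one of these users $v$. Hence w.h.p.\ $|N^+(u)|\le D$ for all $u$, and the last state is tame.
\end{proof}

\subsection{Proof of Theorem~\ref{th:lower}}
\begin{proof}
The planted instance has $C_0^B,C_0^G\le C$. Since $2\gamma+\delta>1$, we have $pC=n^{\Omega(1)}$, so w.o.p.\ every user likes $(1+o(1))pC$ labels. Given the label and bits of a user who likes $y$ labels, that user's number of matches is binomial with parameters $n$ and $py/C$. Hence w.o.p.\ every user has $(1+o(1))d$ matches. It follows that w.o.p.\ the planted instance is clustered and its masking is match-clustered.

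We may decrease $\eps$, so assume $\eps<\kappa$ and let $\tau=2n^{\kappa-\eps}$. W.o.p.\ no user logs in more than $\tau$ times, and the logins are independent of the instance. By Lemma~\ref{le:reduction} and averaging over instances, it suffices to show that every $\tau$-strategy receives $o(nd)$ positive answers in expectation on the planted instance. Such a strategy makes at most $n\tau$ queries.

If $\kappa\le\delta$, then $n\tau=o(nd)$. If $\kappa\le2\gamma-\delta$, then Theorem~\ref{th:blocks} gives the bound
\[
nd\cdot O\bigl(\tau d/C^2+\tau L^4/n\bigr)+o(1)=o(nd).
\]
In the remaining case $\kappa>\max\{\delta,2\gamma-\delta\}\ge\gamma$, and
\[
\kappa=\min\{1,\ \gamma/2+3(1-\delta)/4\}>1-\delta .
\]
For small $\eps$ we therefore have $\tau\ge\max\{C,p^{-2}\}$. Also $\tau^2p^3/C\le4n^{-2\eps}$, so Theorem~\ref{th:threshold} applies with $s=n^{\eps/2}$. W.h.p.\ the number of positive answers is at most $ns\tau p^2\le2n^{-\eps/2}nd$. The exceptional event contributes $O(n)=o(nd)$.
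\end{proof}

\subsection{Proof of Theorem~\ref{th:upper}}
\begin{proof}
Implied constants may depend on $\eps$. Discretion was shown in Section~\ref{s:upper}. The number of rounds is $n\min\{n,\tau\}L^{O(1)}\le n^{1+\kappa+2\eps}$. If $\tau\ge n$, every match is uncovered w.o.p., so assume $\tau<n$.

We prove that an epoch starting with $|H|\ge nd/L$ records at least $L^{-h}nd$ pairs of $H$ in expectation. This suffices. Indeed, let $Y=|H|$ if $|H|\ge nd/L$, and $Y=0$ otherwise. Since $|H|\le2nd$, each epoch multiplies $\E Y$ by at most $1-L^{-h}/2$. At the end $\E Y\le2nd\,e^{-4L}=O(n^{-2})$, so $Y=0$ w.h.p.

\smallskip\emph{Choosing a candidate and a trial.}
Let $\sigma^\circ$ be a clustered instance whose matches include those of $\sigma$. Split its clusters into parts of size at most $\lceil n/C\rceil\le2n/C$, using at most $2C$ parts per side. From now on, blocks and proposals refer to this candidate. In each block the matches of $\sigma^\circ$ form a product $P\times Q$. These products contain $H$ and have total size at most $2nd$.

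Classify the nonempty products by rounding $|P|$ and $|Q|$ down to powers of two. Some class contains at least $nd/(2L^3)$ pairs of $H$. Number the sides so that its rounded sizes satisfy $a_0\le a_1$. The class has at most $2nd/(a_0a_1)$ blocks.

In each of these blocks, start from the graph of $H$ on $P\cup Q$. Repeatedly delete any user on side $t\in\{0,1\}$ whose degree is less than $\eta a_{t+1}$, and call what remains the \emph{core}. This deletes at most $4\eta a_0a_1$ edges per block. So at least $nd/(2L^3)-8\eta nd\ge4\eta nd$ edges remain. Let $J$ be the set of blocks with a nonempty core. A core has at most $4a_0a_1$ edges, and hence
\begin{equation}\label{e:J}
|J|\,a_0a_1\ge\eta nd .
\end{equation}
A nonempty core has at least $\eta a_0$ users on side $0$, and at least $\eta^2a_0a_1$ edges.

Since $|J|\le4C^2$, inequality~\eqref{e:J} shows that the epoch includes a trial with these parameters. We analyze this trial. From $a_1^2\ge a_0a_1\ge\eta nd/(4C^2)$ and the definition of $\tau$,
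\begin{equation}\label{e:start}
\nu a_0a_1\ge\frac{\eta n^\eps}4,\qquad
x_0\tau\ge\min\Bigl\{\tau,\ \frac{\tau^2\sqrt{\eta nd}}{2nC}\Bigr\}\ge n^\eps\,\frac nd .
\end{equation}
The first inequality uses the term $C^2/d$ of $\tau$, and the second uses the term $\sqrt C(n/d)^{3/4}$. We record two consequences.
\begin{itemize}
\item If $k\ge1$, then $x_ta_t\ge x_0a_0\ge\eta n^\eps/4$ for all $t$. Together with $\pi_k=1/a_k$, this shows that every $\pi_t$ is at most $1$.
\item The additive error in Lemma~\ref{le:filter} satisfies $n^2L/\tau\le Ln^{-\eps}x_0nd$.
\end{itemize}

\smallskip\emph{All batches are answered.}
Expected degrees in Phase~I are $\tau$. By Lemma~\ref{le:filter}, expected degrees in Step~3 of Phase~II are
\[
O(\pi_td/q_t)\le L^{O(1)}\,\frac{n^{\eps/2}nd}{Ca_0a_1}\le L^{O(1)}n^{\eps/2}C\le\tau .
\]
Degrees in the last batch of Phase~III are $O(d/q_*)\le\tau$. So w.o.p.\ every batch of the trial is fully answered. Below we discard events of probability $n^{-\omega(1)}$, which changes the final expectation by $o(1)$.

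\smallskip\emph{Phase I.}
Call a block of $J$ \emph{$t$-good} if its set $S_t$ contains at least $\eta_tx_ta_t$ core users. We claim that w.o.p.\ all blocks of $J$ are $0$-good.

By~\eqref{e:start} and Chernoff bounds, each block of $J$ is active and has at most $8\nu a_0a_1$ sampled pairs in $H$. Thus $|S_0|\le\min\{8\nu a_0a_1,2a_0\}$, which is within the cap. Each core user on side $0$ is hit by a sampled core edge with probability at least $\eta x_0/2$, independently of the others. If $x_0a_0\ge n^{\eps/2}$, a Chernoff bound gives at least $\eta^3x_0a_0$ hits. Otherwise~\eqref{e:start} implies $x_0=1$ and $\nu a_1\ge\eta n^{\eps/2}/4$. Then w.o.p.\ all core users on side $0$ are hit, and there are at least $\eta a_0$ of them. This proves the claim.

W.o.p.\ Phase~I samples at most $4\nu nd$ pairs of $H$. So at most $8nd/(\eta^2a_0a_1)$ blocks are active. Only active blocks have nonempty sets $S_t$, and the cap gives
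\begin{equation}\label{e:size}
q_t|R_t|\le\frac{\eta^5\eta_tCa_{t+1}}n\cdot\frac{8nd}{\eta^2a_0a_1}\cdot4^{t+2}x_ta_t\cdot\frac{2n}C=O(\eta^3\eta_tx_tnd).
\end{equation}

\smallskip\emph{Phase II.}
We show by induction that w.o.p.\ at least $2^{-t}|J|$ blocks are $t$-good, for each $t\le k$. Suppose this holds for $t$.

A $t$-good block has at least $\eta\eta_tx_ta_0a_1$ core edges with an endpoint in $S_t$, and they all lie in $R_t$. By Lemma~\ref{le:filter}, \eqref{e:start} and~\eqref{e:size}, the filter omits $O(\eta^3\eta_tx_tnd)$ pairs of $R_t\cap H$. By~\eqref{e:J}, only $O(\eta|J|)$ good blocks lose more than half of these core edges. Hence at least $2^{-t-1}|J|$ good blocks keep at least half.

Fix such a block. For a core user $v$ on side $t+1$, let $z_v$ be the number of kept core edges between $v$ and $S_t$. Then
\begin{equation}\label{e:z}
\sum_vz_v\ge\tfrac12\eta\eta_tx_ta_0a_1,\qquad \pi_tz_v\le\pi_t|S_t|\le4^{t+2}.
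\end{equation}
So Step~3 samples one of these edges at $v$ with probability at least $1-e^{-\pi_tz_v}=\Omega(\pi_tz_v)$, independently over $v$. The expected number of core users reached is $\Omega(\eta\eta_tx_{t+1}a_{t+1})$.

If $t<k$, this expectation is polynomially large. So w.o.p.\ at least $\eta_{t+1}x_{t+1}a_{t+1}$ core users are reached. The expected number of sampled pairs of $H$ in the block with an endpoint in $S_t$ is at most $2a_{t+1}\pi_t|S_t|$. This is at most half the cap on $S_{t+1}$, so w.o.p.\ the cap is respected. The block is therefore $(t+1)$-good, which completes the induction.

\smallskip\emph{Phase III.}
Consider the last step $t=k$ in one of the blocks satisfying~\eqref{e:z}. Here $x_k=x_{k+1}=1$ and $\pi_k=1/a_k$. Fewer than $2a_{k+1}$ users can be reached, so the cap is never exceeded. By~\eqref{e:z} and the Cauchy--Schwarz inequality,
\[
\E\,|H\cap(S_k\times S_{k+1})|=\Omega\Bigl(\sum_v\frac{z_v^2}{a_k}\Bigr)=\Omega(\eta^2\eta_k^2a_0a_1).
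\]
Summing over at least $2^{-k-1}|J|$ blocks and using~\eqref{e:J}, we get $\E|H\cap R_*|=\Omega(\eta^3\eta_k^2nd)$.

In every block, $S_k$ and $S_{k+1}$ consist of endpoints of matches in that block, so their product lies in $P\times Q$. Thus $|R_*|\le2nd$, and the last filter omits only $O(q_*nd)=O(\eta^4\eta_k^2nd)$ pairs of $H\cap R_*$. All the others are recorded. Their expected number is at least $q_*nd=\eta^{4k+10}nd\ge L^{-h}nd$, as required.
\end{proof}

\subsection{Proof of Corollary~\ref{co:main}}
\begin{proof}
The first statement follows from Theorems~\ref{th:lower} and~\ref{th:upper}, since $\eps$ is arbitrary.

For the second, we have $\kappa\ge\delta$, and $\kappa>1-\delta$ because $2\gamma+\delta>1$. Also $\max\{\delta,2\gamma-\delta\}\ge\gamma$, with equality only if $\gamma=\delta$. Hence $\kappa\ge\kappa_0$, with equality if and only if $\kappa=\delta$. This holds exactly when $2\gamma-\delta\le\delta$ and $\gamma/2+3(1-\delta)/4\le\delta$, that is, when $\gamma\le\min\{\delta,(7\delta-3)/2\}$.
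\end{proof}

\end{document}
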